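# Optimal Uniform Error for Rigid Motion Synchronization via a Debiased Anchored Spectral Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid motion synchronization asks for $n$ elements of $\mathrm{SE}(d)$, given noisy versions of their pairwise ratios. Under Gaussian noise, Zhao, Liu and Yue bounded the uniform error of their anchored spectral estimator (ASE) by a polynomial of degree six in the length of the largest translation. We show that the optimal error does not grow with the translations. We construct a debiased anchored spectral estimator (DASE) and prove an error bound for it, together with a matching local minimax lower bound, at every configuration whose signal-to-noise ratio exceeds an absolute constant. The bounds agree up to absolute constants in every dimension. They agree up to a factor $1+o(1)$ when $d^2=o(\log n)$ and the signal-to-noise ratio diverges. We also sharpen the guarantee for ASE itself and prove that ASE is not optimal.

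**Keywords:** Special Euclidean group synchronization, Spectral method, Uniform error bound, Minimax lower bound

## 1 Introduction

The pose of a sensor in $\mathbb R^d$ is described by a rotation and a translation, that is, by an element of the special Euclidean group $\mathrm{SE}(d)$. In rigid motion synchronization (SE-Sync), one measures the relative poses $G_i^{*-1}G_j^*$ with noise and seeks $G_1^*,\dots,G_n^*$. The problem underlies robotic mapping [2] and the registration of 3D scans [3].

The main tools for synchronization are semidefinite relaxations, non-convex iterations and spectral estimators. For orthogonal groups, their statistical theory is well developed. Leave-one-out arguments give block-wise error bounds [4, 5]. Gao and Zhang [6] found the exact minimax mean squared error, and Zhang [7] showed that a spectral estimator attains it.

Less is known for $\mathrm{SE}(d)$. Doherty, Rosen and Leonard [8] and, for $d=3$, Zhao, Zhu and So [9] bound the aggregate error by norms of a noise matrix. The closest work, and the only uniform bound we know for our model, is that of Zhao, Liu and Yue [1]. Let $\sigma_1,\sigma_2$ be the rotation and translation noise levels, let $M_t$ be the length of the largest centered translation, and put $\ell=d+\log n$. Assuming

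$$(\sigma_1+M_t\sigma_2+\sigma_2^2)\sqrt{\ell/n}\le c,\tag{1.1}$$

their Theorem 3.1 bounds the uniform error of ASE by

$$C\,M_t(M_t^2+1)^2(\sigma_1+M_t\sigma_2+\sigma_2^2)\,d\sqrt{\ell/n}.\tag{1.2}$$

No lower bound accompanies (1.2), so it is unclear which of its factors are intrinsic. Large translations amplify rotation errors, but they also carry information about the rotations. We determine the net effect.

### 1.1 Contributions

- First, we construct DASE and bound its uniform error, with no restriction on the size, conditioning or outliers of the translations (Theorem 3.1). The bound is never more than
$$C\,\frac{\sigma_1(d+\sqrt{\log n})+\sigma_2(\sqrt d+\sqrt{\log n})}{\sqrt n}.\tag{1.3}$$
- Second, we prove a matching lower bound around every configuration (Theorem 3.2). For $d^2=o(\log n)$ it includes the leading constant, and the worst-case error is asymptotically $\sqrt{\max(\sigma_1^2,2\sigma_2^2)\log n/n}$ (Corollary 3.3).
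- Third, for ASE itself we replace (1.2) by $C(\sqrt d+M_t)(\sigma_1+\sigma_2+\sigma_2^2)\sqrt{\ell/n}$, and we show that its linear growth in $M_t$ cannot be removed (Theorem 3.4).

### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The $i$-th block row of $X$ is $X_i$, and the average of the block rows is $\bar X$. The maps $\Pi_{\mathrm O(d)}$ and $\Pi_{\mathrm{SO}(d)}$ are nearest-point projections. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. "With high probability" means with probability at least $1-Cn^{-2}$. Throughout, $d\ge2$ and $\sigma_1,\sigma_2>0$.

## 2 A Debiased Spectral Method for SE-Sync

### 2.1 SE-Sync and Its Fisher Information

We use the model of [1, Section 2.1]. The unknowns are $G_i^*=\begin{pmatrix}R_i^{*\top}&t_i^*\\0&1\end{pmatrix}$ with $R_i^*\in\mathrm{SO}(d)$. For every ordered pair $i\ne j$ we observe

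$$S_{ij}=R_i^*R_j^{*\top}+\sigma_1W_{ij},\qquad s_{ij}=R_i^*(t_j^*-t_i^*)+\sigma_2w_{ij},$$

where all entries of all $W_{ij},w_{ij}$ are independent standard Gaussians. With $S_{ii}=I_d$ and $s_{ii}=0$, these form block matrices $S\in\mathbb R^{nd\times nd}$ and $s\in\mathbb R^{nd\times n}$.

Put $\|G\|_\infty=\max_i\|G_i\|_F$. The uniform error is the pseudometric

$$\mathcal L(\hat G,G^*)=\min_{Q\in\mathrm{SE}(d)}\max_i\|\hat G_i-QG_i^*\|_F .$$

The statement in [1] places the minimum inside the maximum, which makes its left side zero. Its proof uses one $Q$ for all $i$, so we read (1.2) as a bound on $\mathcal L$.

Let $t_i=t_i^*-\frac1n\sum_jt_j^*$, $M_t=\max_i\|t_i\|$ and $\Sigma=\frac1n\sum_it_it_i^\top$. Define

$$K=\frac{2}{\sigma_1^2}I_d+\frac{1}{\sigma_2^2}\Sigma,\qquad \epsilon^2=\frac\ell n\Big(1+\sigma_2^2+\frac1{\kappa_1}\Big),$$

where $\kappa_1\le\dots\le\kappa_d$ are the eigenvalues of $K$. The number $\epsilon$ is our inverse signal-to-noise ratio. For every configuration,

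$$\epsilon\le\bar\epsilon:=\sqrt{(1+\sigma_1^2+\sigma_2^2)\ell/n}.$$

In particular, (1.1) makes $\epsilon$ small as soon as $n\ge C\ell$.

Perturb pose $i$ to $(R_i^*e^A,t_i^*+\delta)$ with $A$ skew-symmetric, and give $(A,\delta)$ the norm $(\|A\|_F^2+\|\delta\|^2)^{1/2}$. Up to the terms with $j=i$, the Fisher information of this perturbation is $n\mathcal I_i$, where

$$\mathcal I_i(A,\delta)=\|AK^{1/2}\|_F^2+\sigma_2^{-2}\big(\|\delta\|^2+\|At_i+\delta\|^2\big).$$

Cramér–Rao bounds for related models appear in [10, 11]. Let $\mathcal C_i=(n\mathcal I_i)^{-1}$ and $v_i^2=\|\mathcal C_i\|$. Our bounds use the positive numbers $\rho,\tau,v$ defined by

$$\sum_{i=1}^ne^{-\rho^2/(2v_i^2)}=1,\qquad \tau^2=\frac1n\Big(\sum_{a<b}\frac2{\kappa_a+\kappa_b}+d\sigma_2^2\Big),\qquad v^2=\frac1n\max\Big(\frac2{\kappa_1+\kappa_2},\sigma_2^2\Big).$$

Lemma 6.1 shows that $\rho\asymp v\sqrt{\log n}$. Since $\tau\le dv$, we have $\tau=o(\rho)$ when $d^2=o(\log n)$.

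### 2.2 Debiased Anchored Spectral Estimator

Let the columns of $H\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and let $f_i=(0,H^\top e_i)\in\mathbb R^{nd}\times\mathbb R^{n-1}$.

**Algorithm 1 (DASE).** The input is $S,s,\sigma_1,\sigma_2$ and a parameter $\theta\in(0,1/2]$. Put $\gamma=(1-\theta)^{-1/2}$.

1. *Split.* Add fresh Gaussian noise of levels $\sigma_1$ and $\sigma_2$ to the blocks $S_{ii}$ and $s_{ii}$. For each scalar entry $a$ of $(S,s)$, with noise level $\sigma$, draw an independent $g\sim N(0,1)$ and set
$$a^{(0)}=a+\sigma\sqrt{(1-\theta)/\theta}\,g,\qquad a^{(1)}=a-\sigma\sqrt{\theta/(1-\theta)}\,g .$$
2. *Spectral step.* For $k=0,1$ form
$$Y^{(k)}=\Big[\frac{S^{(k)}+S^{(k)\top}}{\sqrt2\,\sigma_1},\ \frac{s^{(k)}H}{\sigma_2}\Big].$$
Let $V$ hold the top $d$ right singular vectors of $Y^{(0)}$, and set $B=Y^{(1)}V$.
3. *Debias.* Compute
$$P=\Big(\frac{B^\top B}n-\gamma^2dI_d\Big)^{1/2},\quad u_i=\sqrt n\,P^{-1}\Big(\frac{B^\top Y^{(1)}}n-\gamma^2dV^\top\Big)f_i,\quad m_i=-\frac{\sum_js^{(1)}_{ij}}{\sigma_2\sqrt n}.$$
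4. *Fit.* Set $X_i=\Pi_{\mathrm O(d)}(B_iP+\frac12m_iu_i^\top)$ and $y_i=\frac12(u_i+X_i^\top m_i)$.
5. *Anchor.* Return $\hat R_i=\Pi_{\mathrm{SO}(d)}(X_iX_1^\top)$ and $\hat t_i=\sigma_2X_1y_i/\sqrt n$.

If the matrix under the square root is not positive definite, the output is arbitrary.

The two copies in Step 1 are uncorrelated and hence independent. Their noise levels are $\sigma/\sqrt\theta$ and $\gamma\sigma$. Step 4 minimizes $\|B_i-XP\|_F^2+\|u_i-y\|^2+\|m_i-Xy\|^2$ over $\mathrm O(d)\times\mathbb R^d$. Thus the rounding weights each direction by the information available in it.

### 2.3 Other Spectral Estimators

ASE [1] uses the symmetric matrix $\Omega$ defined by

$$x^\top\Omega x=\min_{y\perp\mathbf 1}\Big[2n\|x\|^2-2x^\top Sx+\sum_{i,j}(y_j-y_i-s_{ij}^\top x_i)^2\Big].\tag{2.1}$$

It takes the bottom $d$ eigenvectors $\Phi$, scaled so that $\Phi^\top\Phi=nI_d$, and returns

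$$\hat R_i=\Pi_{\mathrm{SO}(d)}(\Phi_i\Phi_1^\top),\qquad \hat t_i=\frac1{2n}\sum_j(\hat R_j^\top s_{ji}-\hat R_i^\top s_{ij}).\tag{2.2}$$

Our Step 5 is the anchoring idea of [1]. Unlike ASE, DASE is randomized and needs the noise levels.

Several other ingredients have precedents. Step 1 is Gaussian data fission [12]. Singular vectors of stacked views are used for the generalized Procrustes problem by Ling [13], and debiased Gram matrices by Pumir, Singer and Boumal [14]. The correction in $u_i$ is analogous to the Onsager term in message passing [15]. Zhong and Ling [16] and Luo [17] derive Gaussian expansions of estimated rotations. The expansion in [17] allows anisotropy, but its hypothesis and remainder involve a condition number, which we must avoid.

## 3 Estimation Error Bounds

**Theorem 3.1.** *If $\epsilon^2\le c\theta$, then for every $x\ge0$ the output of DASE satisfies*

$$\mathcal L(\hat G,G^*)\le\Big(1+C\theta+C\frac{\epsilon^2}\theta\Big)\Big(\tau+\sqrt{\rho^2+2xv^2}\Big)$$

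*with probability at least $1-e^{-x}-Cn^{-2}$.*

Taking $\theta=1/2$ and $x=2\log n$ gives $\mathcal L\lesssim\tau+\rho$ with high probability. If $\theta\to0$, $\epsilon^2/\theta\to0$ and $d^2=o(\log n)$, taking $x=\sqrt{\log n}$ gives $\mathcal L\le(1+o(1))\rho$ with probability tending to one.

Neither bound can be improved, even locally. For a configuration $G^0$, let $\mathcal N(G^0)$ be the set of configurations obtained by moving each rotation by at most $2\epsilon$ in operator norm and each translation by at most $2\sigma_2\sqrt{\ell/n}$. On this set $\epsilon,\tau,\rho$ vary only by a factor $1+O(\epsilon)$; see Lemma 6.1.

**Theorem 3.2.** *Let $G^0$ be any configuration, and evaluate $\epsilon,\tau,\rho$ at $G^0$. The infima below range over all estimators, which may be randomized and may depend on $G^0,\sigma_1,\sigma_2$.*

*(a) If $\epsilon\le c$, then*
$$\inf_{\hat G}\sup_{G\in\mathcal N(G^0)}\mathbb P_G\big(\mathcal L(\hat G,G)\ge c(\tau+\rho)\big)\ge1/3.$$

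*(b) Along any sequence of problems with $\epsilon\to0$ and $d^2=o(\log n)$, and for every fixed $\eta>0$,*
$$\inf_{\hat G}\sup_{G\in\mathcal N(G^0)}\mathbb P_G\big(\mathcal L(\hat G,G)\ge(1-\eta)\rho\big)\to1 .$$

**Corollary 3.3.** *If $\bar\epsilon\le c$, the minimax uniform error over $\mathrm{SE}(d)^n$ has the order (1.3), in the sense of Theorems 3.1 and 3.2(a). Suppose further that $\bar\epsilon\to0$ and $d^2=o(\log n)$, and put*
$$\rho_{\max}=\sqrt{\max(\sigma_1^2,2\sigma_2^2)\log n/n}.$$
*For every fixed $\eta>0$, DASE with $\theta=\bar\epsilon$ satisfies $\sup_G\mathbb P_G(\mathcal L>(1+\eta)\rho_{\max})\to0$, while every estimator satisfies $\sup_G\mathbb P_G(\mathcal L>(1-\eta)\rho_{\max})\to1$.*

The last theorem concerns the unmodified estimator of [1].

**Theorem 3.4.** *Let $\hat G$ be the output of ASE.*

*(a) If $d\le n$ and (1.1) holds, then with high probability*
$$\mathcal L(\hat G,G^*)\le C\Big(\sqrt d+\frac{M_t}{\sqrt{1+\lambda_{\min}(\Sigma)}}\Big)(\sigma_1+\sigma_2+\sigma_2^2)\sqrt{\frac\ell n}.$$

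*(b) Let $d=2$, let $n\ge C$ be even and let $\sigma_1=\sigma_2=\sigma$. Let half of the translations equal $M_te_1$ and half equal $-M_te_1$, where $C\sqrt{\log n}\le M_t\le1/\sigma$. Then $\mathcal L(\hat G,G^*)\ge cM_t\sigma/\sqrt n$ with high probability.*

The condition $d\le n$ is also used in the appendix of [1].

### 3.1 Proof Outline

The change of data $S_{ij}\mapsto R_i^{*\top}S_{ij}R_j^*$, $s_{ij}\mapsto R_i^{*\top}s_{ij}$ preserves the law of the noise and the error of both estimators. We may therefore assume $R_i^*=I_d$ and $t_i^*=t_i$.

Put $R=\mathbf 1\otimes I_d$, $T=[t_1,\dots,t_n]$ and $p_i=\sqrt n\,t_i/\sigma_2$. Then

$$Y^{(1)}=R\Theta+\gamma N,\qquad \Theta=\Big[\frac{\sqrt2R^\top}{\sigma_1},\frac{TH}{\sigma_2}\Big],\qquad N=\Big[\frac{W^{(1)}+W^{(1)\top}}{\sqrt2},\,w^{(1)}H\Big],$$

where $W^{(1)},w^{(1)}$ are independent standard Gaussian matrices. We have $\Theta\Theta^\top=nK$ and $\sqrt n\,\Theta f_i=p_i$. Moreover $m_i=p_i+\gamma z_i'$, where $z_i'\sim N(0,I_d)$ is independent of $N$ because $H^\top\mathbf 1=0$.

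Theorem 3.1 rests on three lemmas. The first shows that the spectral step keeps almost all of the information. Let $\alpha$ be the sine of the largest principal angle between the column space of $V$ and the row space of $\Theta$, and put $M=\Theta V$.

**Lemma 3.5.** *With high probability $\alpha\le C\epsilon/\sqrt\theta$. Moreover, $MM^\top\succeq(1-\alpha^2)nK$.*

From now on we condition on a $V$ with $\alpha\le1/2$, and assume $\epsilon\le c$. Put

$$Z=NV,\qquad z_i=R^\top Nf_i/\sqrt n,\qquad h=\|M^{-1}\|_F+\|M^{-1}\|\sqrt{\log n},$$

so that $B_i=M+\gamma Z_i$. The second lemma shows that debiasing leaves no error proportional to the translations.

**Lemma 3.6.** *With high probability, $P$ is positive definite and some $Q\in\mathrm O(d)$ satisfies*
$$\|QP-M\|\le C,\qquad \|QP-\bar B\|_F+\max_i\|Qu_i-p_i-\gamma z_i\|\le C\sqrt\ell\,h .$$

The third lemma linearizes the fit, with a remainder free of condition numbers.

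**Lemma 3.7.** *There are centered Gaussian vectors $\xi_i$ with $\operatorname{Cov}\xi_i\preceq\gamma^2\frac{1+\alpha^2}{1-\alpha^2}\mathcal C_i$ such that, with high probability,*
$$\mathcal L(\hat G,G^*)\le(1+C\epsilon)\max_i\|\xi_i\|+C\epsilon(\tau+\rho).$$

*Proof of Theorem 3.1.* Put $\lambda^2=\gamma^2(1+\alpha^2)/(1-\alpha^2)$ and $u^2=\rho^2+2xv^2$. Lemma 6.1 gives $\operatorname{tr}\mathcal C_i\le\tau^2$ and $v_i\le v$. By Gaussian concentration,

$$\mathbb P\Big(\max_i\|\xi_i\|>\lambda(\tau+u)\Big)\le\sum_ie^{-u^2/(2v_i^2)}\le e^{-x}.$$

Lemma 3.5 gives $\lambda\le1+C(\theta+\epsilon^2/\theta)$. Since $\epsilon\le\theta+\epsilon^2/\theta$, Lemma 3.7 finishes the proof. ∎

## 4 Examples

### 4.1 The Hardest Configurations

*Proof of Corollary 3.3.* Since $\kappa_a\ge2/\sigma_1^2$, both $\tau$ and $v$ are largest when all translations vanish. There $\tau+\rho$ has the order (1.3). For every configuration, $\rho\le v\sqrt{2\log n}\le\rho_{\max}$. By Theorems 3.1 and 3.2, it remains to find configurations with $\rho\ge(1-o(1))\rho_{\max}$.

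If all translations vanish, then $\rho=\max(\sigma_1,\sigma_2)\sqrt{\log n/n}$.

Next, place $k=\lfloor n/\log n\rfloor$ poses at each of the points $\pm be_1$ and the rest at the origin, with $b\sigma_1/\sigma_2\to\infty$. For a pose at $\pm be_1$, take $\delta=e_2$ and $A=\mp(e_2e_1^\top-e_1e_2^\top)/b$. Then $At_i+\delta=0$, and

$$\mathcal I_i(A,\delta)=\frac4{\sigma_1^2b^2}+\frac{1+2k/n}{\sigma_2^2}=\frac{1+o(1)}{\sigma_2^2}.$$

Hence $2k$ poses have $v_i^2\ge(1-o(1))\sigma_2^2/n$, and $\rho\ge(1-o(1))\sigma_2\sqrt{2\log n/n}$. One of these two configurations gives the claim. ∎

### 4.2 Comparison with ASE

For $M_t\ge1$, Theorem 3.4(a) improves (1.2) by a factor of order at least $M_t^4\sqrt d$. As $M_t\to0$, the expression (1.2) tends to zero, which Theorem 3.2 rules out for the loss $\mathcal L$. So (1.2) should be read with $\max(M_t,1)$ in place of $M_t$.

In the setting of Theorem 3.4(b), DASE has error $O(\sigma\sqrt{\log n/n})$. The error of ASE is larger by a factor of order at least $M_t/\sqrt{\log n}$, which can be arbitrarily large.

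## 5 Conclusions

Above a constant signal-to-noise ratio, the optimal uniform error for SE-Sync has order $\tau+\rho$ at every configuration, and DASE attains it. When $\epsilon\to0$ and $d^2=o(\log n)$, the optimal error is $(1+o(1))\rho$. We have not determined the leading constant for larger $d$, and we have not treated unknown noise levels or incomplete measurement graphs.

## 6 Appendix

We use three standard facts [18]. The first and third fail with probability at most $Cn^{-10}$, so they may be applied to all poses and all pairs at once.

- **(G1)** If $X$ is a centered Gaussian $a\times b$ matrix with $\operatorname{Var}(x^\top Xy)\le\varsigma^2$ for all unit $x,y$, then $\|X\|\lesssim\varsigma\sqrt{a+b+\log n}$.
- **(G2)** If $\xi\sim N(0,\mathcal C)$, then $\mathbb P(\|\xi\|>\sqrt{\operatorname{tr}\mathcal C}+u)\le e^{-u^2/(2\|\mathcal C\|)}$ for $u\ge0$.
- **(G3)** A standard Gaussian $a\times b$ matrix satisfies $\|X^\top X-aI\|\lesssim\sqrt{a(b+\log n)}+b+\log n$.

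### 6.1 Structure of the Information and of the Noise

**Lemma 6.1.** *We have $\operatorname{tr}\mathcal C_i\le\tau^2$, $v_i\le v$ and $\frac12v^2\log(n/3)\le\rho^2\le2v^2\log n$. If $\epsilon\le c$ at $G^0$, then $\epsilon,\tau,\rho$ vary by a factor $1+O(\epsilon)$ on $\mathcal N(G^0)$.*

*Proof.* Let $\mathcal I_0(A,\delta)=\|AK^{1/2}\|_F^2+\sigma_2^{-2}\|\delta\|^2$. Its eigenvalues are $(\kappa_a+\kappa_b)/2$ for $a<b$, and $\sigma_2^{-2}$ with multiplicity $d$. So $\mathcal C_0=(n\mathcal I_0)^{-1}$ has trace $\tau^2$ and norm $v^2$. The upper bounds follow from $\mathcal C_i\preceq\mathcal C_0$.

Since $\sum_it_i=0$, we have $\frac1n\sum_i\mathcal I_i\preceq2\mathcal I_0$. Operator convexity of the inverse gives $\frac1n\sum_i\mathcal C_i\succeq\mathcal C_0/2$. On a top unit eigenvector of $\mathcal C_0$, the forms $\mathcal C_i$ thus take values in $[0,v^2]$ with mean at least $v^2/2$. Hence $v_i^2\ge v^2/4$ for at least $n/3$ indices, and $1\ge\frac n3e^{-2\rho^2/v^2}$.

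On $\mathcal N(G^0)$, each centered translation moves by at most $4\sigma_2\sqrt{\ell/n}\le4\epsilon\sigma_2\sqrt{\kappa_1}$. By the triangle inequality, the norms $\sqrt{x^\top Kx}$ and $\sqrt{\mathcal I_i}$ change by a factor $1+O(\epsilon)$. The last claim follows, because $\rho$ is monotone and homogeneous in $(v_i)$. ∎

For a deterministic $\mathcal T=[\mathcal T_1,\mathcal T_2]$, partitioned like $N$,

$$\operatorname{Var}\langle\mathcal T,N\rangle=\|\mathcal T\|_F^2+\operatorname{tr}(\mathcal T_1^2)\le2\|\mathcal T\|_F^2 .\tag{6.1}$$

Thus (G1) and (G2) give, with high probability and for all $i$,

$$\|Z_i\|+\|z_i\|+\|z_i'\|\lesssim\sqrt\ell,\qquad\|\bar Z\|\lesssim\sqrt{\ell/n},\qquad\|M^{-1}z_i\|\lesssim h.\tag{6.2}$$

**Lemma 6.2.** *Let $\ell\le n$ and $\mathcal D=N^\top N/n-dI$. For each fixed vector $a$, with probability at least $1-Cn^{-10}$,*
$$\|V^\top\mathcal DV\|\lesssim\sqrt{d\ell/n},\qquad\|M^{-\top}V^\top\mathcal Da\|\lesssim\sqrt{d/n}\;h\,\|a\| .$$

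*Proof.* Assume $\|a\|=1$. Let the at most $d+1$ orthonormal columns of $F$ span $a$ and the columns of $V$, and write $a=Fb$. Let $\mathcal E\subset\mathbb R^{nd}$ be the column space of the first $nd$ rows of $F$.

By (G1), the projection of $NF$ onto $\mathcal E$ has norm $O(\sqrt\ell)$. By (6.1), its projection onto $\mathcal E^\perp$, written in an orthonormal basis, is a standard Gaussian matrix $X$ with $k\ge nd-d-1$ rows. Hence, in operator norm,

$$nF^\top\mathcal DF=X^\top X-kI+O(\ell).$$

The first claim now follows from (G3). For the second, write

$$(X^\top X-kI)b=(\|Xb\|^2-k)b+(I-bb^\top)X^\top Xb .$$

Both $|\|Xb\|^2-k|$ and $\ell$ are $O(\sqrt{nd\log n})$. Given $Xb$, the last vector is centered Gaussian with covariance at most $\|Xb\|^2I\preceq Cnd\,I$. By (G2), its image under $M^{-\top}V^\top F$ has norm $O(\sqrt{nd}\,h)$. Adding these bounds and dividing by $n$ proves the claim. ∎

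### 6.2 Proof of Lemma 3.5

Let $E=Y^{(0)}-R\Theta$. By (G1), $\|E\|\lesssim\sqrt{nd/\theta}$. Since $R\Theta$ has rank $d$, we have $\|Y^{(0)}(I-VV^\top)\|\le\|E\|$. Write $\Theta=(nK)^{1/2}V_*^\top$, where $V_*$ has orthonormal columns. Then

$$n\sqrt{\kappa_1}\,\alpha\le\|R\Theta(I-VV^\top)\|\le2\|E\|,$$

which proves the first claim. The second follows from $V_*^\top VV^\top V_*\succeq(1-\alpha^2)I$. ∎

When $\alpha\le1/2$, the lemma implies

$$\sqrt\ell\,\|M^{-1}\|\lesssim\epsilon,\qquad h\lesssim\epsilon,\qquad v\sqrt\ell\,h\lesssim\epsilon(\tau+\rho).\tag{6.3}$$

The first two bounds are immediate. For the third, note that $\ell h^2\lesssim\epsilon^2(\log n+\sum_a\kappa_1/\kappa_a)$. We have $v^2\log n\lesssim\rho^2$, and

$$v^2\sum_a\frac{\kappa_1}{\kappa_a}\le\frac{d\sigma_2^2}n+v^2+\frac1n\sum_{a\ge2}\frac2{\kappa_1+\kappa_a}\le2\tau^2 .$$

### 6.3 Proof of Lemma 3.6

#### 6.3.1 The matrix $P$

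From $B_i=M+\gamma Z_i$ we obtain

$$P^2=\bar B^\top\bar B+\gamma^2D,\qquad D=V^\top\mathcal DV-\bar Z^\top\bar Z,\qquad\|D\|\lesssim\sqrt{d\ell/n}.$$

Since $\|\bar B-M\|\lesssim1$, (6.3) shows that $\bar B$ is invertible and $\|M\bar B^{-1}\|\le2$. Put $\Gamma=\gamma^2\bar B^{-\top}D\bar B^{-1}$, so that $\|\Gamma\|\lesssim\epsilon^2$. Then $P^2=\bar B^\top(I+\Gamma)\bar B\succ0$. The matrix

$$L=(I+\Gamma)^{1/2}\bar B$$

satisfies $L^\top L=P^2$. Hence $L=QP$ for an orthogonal $Q$.

Because $\|\Gamma\|\le1/2$, every vector $x$ satisfies $\|((I+\Gamma)^{\pm1/2}-I)x\|\le\|\Gamma x\|$. Therefore

$$\|L-\bar B\|\lesssim\|M^{-1}\|\|D\|\lesssim\epsilon,\qquad\|L-\bar B\|_F\lesssim\|M^{-1}\|_F\|D\|\lesssim\sqrt\ell\,h.$$

In particular, $\|L-M\|\lesssim1$ and $\|ML^{-1}\|\le2$.

#### 6.3.2 The vectors $u_i$

Substitute $Y^{(1)}=R\Theta+\gamma N$ and $QP^{-1}=L^{-\top}$ into the definition of $u_i$. This gives the identity

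$$Qu_i=(I+\Gamma)^{-1/2}p_i+\gamma L^{-\top}M^\top z_i+\gamma^2\sqrt n\,L^{-\top}V^\top\mathcal Df_i .$$

The third term is $O(\sqrt d\,h)$ by Lemma 6.2. The second differs from $\gamma z_i$ by at most $\gamma\|L^{-1}\|\|L-M\|\|z_i\|\lesssim\sqrt\ell\,h$.

The first term differs from $p_i$ by at most $\|\Gamma p_i\|\lesssim\|M^{-\top}D\bar B^{-1}p_i\|$. Put $a_i=M^{-1}p_i=\sqrt n\,M^{-1}\Theta f_i$. Lemma 3.5 gives $\|a_i\|\le2\sqrt n$, however large $t_i$ is. Also

$$\|\bar B^{-1}p_i-a_i\|=\gamma\|\bar B^{-1}\bar Za_i\|\lesssim\epsilon.$$

Applying Lemma 6.2 to the fixed vector $Va_i$, we get

$$\|M^{-\top}D\bar B^{-1}p_i\|\lesssim\sqrt d\,h+\|M^{-1}\|\big(\sqrt n\|\bar Z\|^2+\epsilon\|D\|\big)\lesssim\sqrt\ell\,h .\qquad∎$$

### 6.4 Proof of Lemma 3.7

Fix $i$, keep $L=QP$, and define the $d\times(d+1)$ matrices

$$\tilde B=\Big[B_i,\frac{m_i}{\sqrt2}\Big],\quad\tilde L=\Big[L,\frac{Qu_i}{\sqrt2}\Big],\quad\tilde M=\Big[M,\frac{p_i}{\sqrt2}\Big],\quad\tilde Z=\gamma\Big[Z_i-\bar Z,\frac{z_i'-z_i}{\sqrt2}\Big].$$

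Then $X:=X_iQ^\top=\Pi_{\mathrm O(d)}(\tilde B\tilde L^\top)$. Lemma 3.6, (6.2) and (6.3) give

$$\|\tilde B-\tilde M\|+\|\tilde L-\tilde M\|\lesssim\sqrt\ell,\quad\|\tilde B-\tilde L-\tilde Z\|_F\lesssim\sqrt\ell\,h,\quad\|M^{-1}(\tilde L-\tilde M)\|_F\lesssim h.\tag{6.4}$$

#### 6.4.1 The Gaussian term

Let $(A,q)$, with $A$ skew-symmetric, minimize

$$\|\gamma(Z_i-\bar Z)-AM\|_F^2+\|\gamma z_i-q\|^2+\|\gamma z_i'-Ap_i-q\|^2,\tag{6.5}$$

and set $\xi_i=(A,\sigma_2q/\sqrt n)$. This is a linear function of the noise.

We claim that $(Z_i-\bar Z,z_i,z_i')$ has covariance at most $(1+\alpha^2)I$. For a matrix $F$ and a vector $g$, put $\mathcal A=(e_i-\mathbf 1/n)\otimes F$. Then

$$\langle F,Z_i-\bar Z\rangle+\langle g,z_i\rangle=\langle\mathcal T,N\rangle,\qquad\mathcal T=\mathcal AV^\top+Rgf_i^\top/\sqrt n .$$

Since $R^\top\mathcal A=0$, we have $\|\mathcal T\|_F^2\le\|F\|_F^2+\|g\|^2$, and the columns of $\mathcal A$, padded with zeros, lie in $\ker\Theta$. If $V'$ denotes the first $nd$ rows of $V$, it follows that

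$$\operatorname{tr}(\mathcal T_1^2)\le\|V'^\top\mathcal A\|_F^2\le\alpha^2\|F\|_F^2.$$

The claim follows from (6.1) and the independence of $z_i'$.

By Lemma 3.5, the quadratic part of (6.5) is at least $(1-\alpha^2)n\mathcal I_i(A,\sigma_2q/\sqrt n)$. The covariance formula for linear least squares now gives the stated bound on $\operatorname{Cov}\xi_i$.

Eliminating $q$ from (6.5) gives

$$q=\tfrac12\big(\gamma(z_i+z_i')-Ap_i\big),$$

and shows that $A$ minimizes $\|\tilde Z-A\tilde M\|_F$. Put $J=\tilde Z-A\tilde M$. The normal equations say that $J\tilde M^\top$ is symmetric. Both $J$ and $A\tilde M$ are orthogonal projections of $\tilde Z$, so their covariances are bounded by $CI$. By (G1),

$$\|J\|+\|A\tilde M\|\lesssim\sqrt\ell,\qquad\|A\|\le\|AM\|\|M^{-1}\|\lesssim\epsilon.\tag{6.6}$$

#### 6.4.2 The remainder

Put $\tilde K=\tilde M\tilde M^\top\succeq MM^\top$ and $\tilde P=\tilde L\tilde L^\top+J\tilde M^\top$. By (6.3), (6.4) and (6.6), both $\tilde K^{-1/2}\tilde B\tilde L^\top\tilde K^{-1/2}$ and $\tilde K^{-1/2}\tilde P\tilde K^{-1/2}$ are within $O(\epsilon)$ of $I$ in operator norm. Hence $\det X=1$, and the symmetric matrix $\tilde P$ satisfies $\tilde P\succeq\tilde K/2$.

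Direct expansion gives $e^{-A}\tilde B=\tilde L+J+E$, where

$$E=(e^{-A}-I)(\tilde B-\tilde M)+(e^{-A}-I+A)\tilde M+(\tilde B-\tilde L-\tilde Z).$$

As $A$ is skew-symmetric, $\|e^{-A}-I\|_F\le\|A\|_F$, and $e^{-A}-I+A=\psi(A)A$ with $\|\psi(A)\|_F\le\|A\|_F/2$. So

$$\|E\|_F\lesssim b:=\sqrt\ell\,(\|A\|_F+h).$$

Let $U=e^{-A}X\in\mathrm{SO}(d)$ and $r=\|(U-I)\tilde M\|_F$. The matrix $U$ maximizes $\langle\,\cdot\,,e^{-A}\tilde B\tilde L^\top\rangle$ over $\mathrm O(d)$. Comparing it with $I$ yields

$$0\le\langle U-I,\tilde P\rangle+\langle U-I,J(\tilde L-\tilde M)^\top\rangle+\langle(U-I)\tilde L,E\rangle .$$

We bound the three terms in turn.

- The first equals $-\frac12\|(U-I)\tilde P^{1/2}\|_F^2$, which is at most $-r^2/4$.
- The second is at most $r\|J\|\|M^{-1}(\tilde L-\tilde M)\|_F\lesssim rb$.
- The third is at most $2r\|E\|_F\lesssim rb$, because (6.4) gives $\|(U-I)\tilde L\|_F\le2r$.

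Therefore $r\lesssim b$.

#### 6.4.3 Rotation and translation errors

Since $\det U=1$, the nonzero singular values of $U-I$ occur in pairs. Thus $\|(U-I)x\|^2\le\frac12\|U-I\|_F^2$ for every unit $x$. Applying this to a bottom eigenvector of $K$ gives $r^2\gtrsim n\kappa_2\|U-I\|_F^2$. As $v^2\ge1/(n\kappa_2)$,

$$\|X-I-A\|_F\le\|U-I\|_F+\|A\|\|A\|_F\lesssim vb+\epsilon\|A\|_F .$$

Let $j$ be the last column of $J$. The last column of $\tilde L+J$ is within $O(\sqrt\ell)$ of that of $\tilde M$, and $\|U-I\|\le r\|M^{-1}\|$. So $U$, and equally $U^\top$, moves this column by $O(r)$. The last column of $X^\top\tilde B=U^\top(\tilde L+J+E)$ therefore reads

$$X^\top m_i=Qu_i+\sqrt2\,j+O(b).$$

Together with Lemma 3.6, this gives

$$Qy_i=\tfrac12(Qu_i+X^\top m_i)=p_i+\gamma z_i+j/\sqrt2+O(b)=p_i+q+O(b).$$

Now use $\sigma_2/\sqrt n\le v$, $v\sqrt\ell\le\epsilon$ and (6.3). We obtain

$$\big\|\big(X_iQ^\top-I,\ \sigma_2Qy_i/\sqrt n-t_i\big)-\xi_i\big\|\lesssim\epsilon\|\xi_i\|+\epsilon(\tau+\rho).$$

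All $X_i$ have the same determinant as $Q$, so $\hat R_i=X_iX_1^\top$. Aligning the ground truth by the common rotation $X_1Q^\top\in\mathrm{SO}(d)$ proves the lemma. ∎

### 6.5 Proof of Theorem 3.2

As before, we may assume that $G^0$ has rotations $I_d$ and centered translations $t_i$. The condition $\epsilon\le c$ makes both $n$ and $n/d$ large. The next lemma removes the global alignment at the price of a finite list.

**Lemma 6.3.** *Given $\hat G$, $r>0$ and $\eta\in(0,1)$, there is a set of at most $(9/\eta)^{d(d+1)}$ configurations, called centers, with the following property. If $\|G-G^0\|_\infty\le r$ and $\mathcal L(\hat G,G)\le r$, then $\|F-G\|_\infty\le\mathcal L(\hat G,G)+\eta r$ for some center $F$.*

*Proof.* Left multiplication by a rigid motion preserves distances between configurations, so $\mathcal L(\hat G,G)=\min_Q\|Q\hat G-G\|_\infty$. The minimizing $Q\hat G$ lies within $2r$ of $G^0$. The configurations $Q\hat G$ with this property form a set of diameter at most $4r$ in an affine space of dimension at most $d(d+1)$. Take a maximal $\eta r$-separated subset. A volume comparison bounds its size by $(1+8/\eta)^{d(d+1)}$. ∎

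#### 6.5.1 Part (a)

We use the methods of Fano and Assouad [19], the former in its list form. Suppose the truth is uniform on $\mathsf M$ hypotheses, whose average Kullback–Leibler divergence from a fixed law is at most $\mathsf I$. Then a data-dependent list of at most $\mathsf N<\mathsf M$ hypotheses contains the truth with probability at most

$$\frac{\mathsf I+\log2}{\log(\mathsf M/\mathsf N)}.\tag{6.7}$$

By Lemma 6.1,

$$\tau+\rho\lesssim\sigma_2\sqrt{\frac\ell n}+\sqrt{\frac{\log n}{n\kappa_2}}+\Big(\sum_{a<b}\frac1{n\kappa_b}\Big)^{1/2}.$$

It suffices to prove a lower bound for each term. Below, $c_1$ is a small absolute constant.

*First term.* Let $r=c_1\sigma_2\sqrt{\ell/n}$. A maximal $r/2$-separated subset of the ball of radius $r$ that contains $0$ has at least $2^d$ points, and hence at least $2^{d-1}$ nonzero points. Form $k=C_1d$ disjoint groups of $\lfloor n/k\rfloor$ poses, where $C_1$ is a large absolute integer. A hypothesis translates one pose in each group by one of these nonzero points.

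Distinct hypotheses are $r/2$-separated in $\|\cdot\|_\infty$. Their number satisfies

$$\log\mathsf M\ge k\big(\log\lfloor n/k\rfloor+(d-1)\log2\big)\ge k\ell/6,$$

as one checks separately for $d\ge\log n$ and $d<\log n$. Each has divergence at most $nkr^2/\sigma_2^2=c_1^2k\ell$ from $G^0$.

By Lemma 6.3 with $\eta=1/10$, at most $90^{d(d+1)}\le e^{k\ell/12}$ hypotheses have $\mathcal L(\hat G,G)\le r/10$. By (6.7), $\mathcal L>r/10$ with probability at least $1/2$.

*Second term.* For $U\in\mathrm{SO}(d)$, let $G^{i,U}$ be $G^0$ with its $i$-th rotation replaced by $U$. Summing over the affected observations gives

$$\frac1n\sum_i\mathrm{KL}(G^{i,U}\,\|\,G^{i,U'})\le n\|(U-U')K^{1/2}\|_F^2 .\tag{6.8}$$

Let $U$ rotate the plane of two bottom eigenvectors of $K$ by the angle $c_1\sqrt{\log n/(n\kappa_2)}$. The $n$ hypotheses $G^{i,U}$ have average divergence at most $2c_1^2\log n$ from $G^0$. Comparing pose $i$ with a third, unperturbed pose shows that $\mathcal L(G^{i,U},G^{j,U})\ge\|U-I\|_F/2$ for $i\ne j$. By (6.7) with $\mathsf N=1$, we have $\mathcal L\ge\|U-I\|_F/4$ with probability at least $1/2$.

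*Third term.* Work in an eigenbasis of $K$. For signs $\omega=(\omega_{ab})_{a<b}$, let $A_\omega$ be skew-symmetric with entries $c_1\omega_{ab}/\sqrt{n\kappa_b}$ for $a<b$.

Call $\omega$ good if $\|A_\omega K^{1/2}\|\le\sqrt{d/n}$. For uniform $\omega$, each triangular part of $A_\omega K^{1/2}$ has independent centered entries bounded by $c_1/\sqrt n$. Its expected norm is thus $O(c_1\sqrt{d/n})$ [18], so at least $99\%$ of all $\omega$ are good.

For good $\omega$ we have $\|A_\omega\|\le\epsilon$. Set $U_\omega=2(I-A_\omega)^{-1}-I\in\mathrm{SO}(d)$, which is within $2\epsilon$ of $I$. We have

$$U_\omega-U_{\omega'}=2(I-A_\omega)^{-1}(A_\omega-A_{\omega'})(I-A_{\omega'})^{-1}$$

and $(I-A)^{-1}K^{1/2}=K^{1/2}+(I-A)^{-1}AK^{1/2}$. Since $\sqrt{d/n}\le\sqrt{\kappa_1}$, good pairs satisfy

$$\|U_\omega-U_{\omega'}\|_F\ge\|A_\omega-A_{\omega'}\|_F,\qquad\|(U_\omega-U_{\omega'})K^{1/2}\|_F\le4\|(A_\omega-A_{\omega'})K^{1/2}\|_F .$$

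Draw a good $\omega$ and an index $i$ uniformly, let the truth be $G^{i,U_\omega}$, and reveal $i$. For $j\ne i$, the matrix $\hat R_i\hat R_j^\top$ is within $2\mathcal L$ of $U_\omega$ in Frobenius norm. Decoding to the nearest good $U_{\hat\omega}$ therefore gives $\|A_{\hat\omega}-A_\omega\|_F\le4\mathcal L$.

By (6.8), good sign vectors that differ in one coordinate have divergence at most $128c_1^2$. For each coordinate, such pairs cover at least $98\%$ of the good vectors. By Pinsker's inequality, each coordinate of $\hat\omega$ is wrong with probability at least $0.4$.

Consequently, the mean of $\|A_{\hat\omega}-A_\omega\|_F^2$ is at least $0.4$ times its upper bound $8c_1^2\sum_{a<b}(n\kappa_b)^{-1}$. It is therefore at least one tenth of that bound with probability at least $1/3$.

All hypotheses used above lie in $\mathcal N(G^0)$. ∎

#### 6.5.2 Part (b)

We count single-pose alternatives, in the spirit of converse bounds for exact recovery [20]. Fix $\eta\in(0,1/4)$ and put

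$$r=(1-\eta)\rho,\qquad q_i=e^{-r^2/(2v_i^2)},\qquad\mathcal S=\{i:r^2\le4v_i^2\log n\}.$$

By Lemma 6.1, $r\le\sqrt2\,\epsilon$ and, for large $n$,

$$\sum_{i\in\mathcal S}q_i\ge e^{\eta\rho^2/(2v^2)}-1/n\ge n^{\eta/5}.$$

For $i\in\mathcal S$, let $(A_i,\delta_i)$ be a top eigenvector of $\mathcal C_i$ of norm $r$. Then $n\mathcal I_i(A_i,\delta_i)=r^2/v_i^2$, and so $\|\delta_i\|\le2\sigma_2\sqrt{\log n/n}$. For $k\in\{-1,0,1\}^{\mathcal S}$, let $G^k$ have the poses $(e^{k_iA_i},t_i+k_i\delta_i)$ on $\mathcal S$ and agree with $G^0$ elsewhere. Then $G^k\in\mathcal N(G^0)$ and $\|G^k-G^0\|_\infty\le r$. Let $\pi_k$ be the density of the data under $G^k$, and draw $k$ uniformly.

*Likelihood ratios.* Suppose $k_i=0$ and change it to $\pm1$. Write $(A,\delta)=\pm(A_i,\delta_i)$. The means of $S_{ij}$ and $S_{ji}$ move by at most $\|A\|_F$, and that of $s_{ji}$ moves by $\|\delta\|$. The mean of $s_{ij}$ moves by

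$$\|(I-e^{-A})(t_j+k_j\delta_j-t_i)-\delta\|\le(1+2\epsilon)\|A(t_j-t_i)-\delta\|+2\epsilon\|\delta\|+2\epsilon\sigma_2\|AK^{1/2}\|_F ,$$

where $k_j\delta_j=0$ for $j\notin\mathcal S$. After dividing by the noise levels, the full mean vector thus moves by a distance $D\le(1+C\epsilon)r/v_i$.

Under $G^k$ we have $\pi_{k\pm e_i}/\pi_k=e^{Dg-D^2/2}$ with $g\sim N(0,1)$. Call $i$ bad if $g<-(\log n)^{1/4}$ for either sign. This has probability $o(1)$. If $i$ is not bad, both ratios are at least $q_in^{-o(1)}$, uniformly in $i$ and $k$.

Give index $i$ the weight $q_i\le1$. By Chebyshev's inequality, the indices with $k_i=0$ carry at least $1/4$ of the total weight with probability $1-o(1)$. By Markov's inequality, the bad indices carry at most $1/8$ of it with probability $1-o(1)$. Hence

$$\Lambda_k:=\sum_{i:k_i=0}\min_\pm\frac{\pi_{k\pm e_i}}{\pi_k}\ge n^{\eta/6}\quad\text{with probability }1-o(1).\tag{6.9}$$

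*Counting.* Fix the data and any randomness used by the estimator. For a center $F$ from Lemma 6.3, the set

$$\mathcal B=\{k:\|F-G^k\|_\infty\le(1-\eta)r\}$$

is a product $\prod_i\mathcal B_i$, or is empty. The two poses with $k_i=\pm1$ are at distance at least $2r(1-r^2)>2(1-\eta)r$. So each $\mathcal B_i$ omits some sign $\varsigma_i\in\{\pm1\}$.

The map $(k,i)\mapsto k+\varsigma_ie_i$ is injective on pairs with $k\in\mathcal B$ and $k_i=0$, because $i$ is the only coordinate of the image that lies outside its factor. It follows that

$$\sum_{k\in\mathcal B}\pi_k\Lambda_k\le\sum_k\pi_k .$$

Every $k$ with $\mathcal L(\hat G,G^k)\le(1-2\eta)r$ lies in $\mathcal B$ for some center. Summing over the centers and integrating over the data gives

$$\mathbb P\big(\mathcal L\le(1-2\eta)r,\ \Lambda_k\ge n^{\eta/6}\big)\le(9/\eta)^{d(d+1)}n^{-\eta/6}\to0 .$$

With (6.9), this shows that $\mathcal L>(1-3\eta)\rho$ with probability $1-o(1)$, uniformly over estimators. Since $\eta$ was arbitrary, part (b) follows. ∎

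### 6.6 Proof of Theorem 3.4

The symbols introduced in this subsection are local to it. Assume $R_i^*=I_d$ and $t_i^*=t_i$. For a large absolute constant $C_1$, put

$$\beta=C_1(\sigma_1+\sigma_2+\sigma_2^2)\sqrt{\ell/n},\qquad\beta_0=\beta+M_t\sigma_2\sqrt{\ell/n}.$$

Since $\ell\le2n$, condition (1.1) with a small $c$ makes $\beta_0$ as small as we need.

#### 6.6.1 Structure of the data matrix

Put $K_0=2I+\Sigma$ and $g_i=K_0^{-1/2}t_i$. Then $\sum_ig_i=0$, $\frac1n\sum_ig_ig_i^\top\preceq I$ and $\|g_i\|\le M_t$. For $(x,y)$ as in (2.1), define $f_i=(\chi_i,\eta_i,\nu_i)$ by

$$\chi_i=K_0^{1/2}(x_i-\bar x),\qquad\eta_i=y_i-t_i^\top\bar x,\qquad\nu_i=y_i-t_i^\top x_i .$$

The map $(x,y)\mapsto(\bar x,f)$ is a linear bijection onto $\mathbb R^d\times\mathcal F$, where

$$\mathcal F=\Big\{f:\ \eta_i-\nu_i=g_i^\top\chi_i\text{ for all }i,\ \ \sum_i\chi_i=0,\ \ \sum_i\eta_i=0\Big\}.$$

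With $J=[K_0^{-1/2},0,0]$ and $\mathcal J=I_n\otimes J$, we have $x_i=\bar x+Jf_i$ and $\|x\|^2=n\|\bar x\|^2+\|\mathcal Jf\|^2$. Write $\zeta=(x_i,f_i)_i=\mathcal U\bar x+\mathcal Vf$. Here $\|\mathcal U\|=\sqrt n$, and $\mathcal V$ is block diagonal with $\|\mathcal V\|\le\sqrt2$.

Note that $y_j-y_i-(t_j-t_i)^\top x_i=\eta_j-\nu_i-g_j^\top\chi_i$. When these expressions are squared and summed over $i,j$, the cross terms vanish. So the bracket in (2.1), divided by $n$, equals

$$\|f\|^2+\zeta^\top\Delta\zeta+\sigma_2^2(1-1/n)\|x\|^2,\tag{6.10}$$

where the symmetric matrix $\Delta$ is given by

$$\zeta^\top\Delta\zeta=\frac1n\sum_{i\ne j}\Big[-2\sigma_1x_i^\top W_{ij}x_j-2\sigma_2x_i^\top w_{ij}(\eta_j-\nu_i-g_j^\top\chi_i)+\sigma_2^2x_i^\top(w_{ij}w_{ij}^\top-I)x_i\Big].\tag{6.11}$$

The last term of (6.10) only shifts the eigenvalues, so we discard it.

By (G1), the off-diagonal part of $\Delta$ has norm $O((\sigma_1+\sigma_2)\sqrt{d/n})$. For the diagonal blocks, (G1) and (G3) bound both $\|\sum_jw_{ij}(1,g_j^\top)\|$ and $\|\sum_{j\ne i}(w_{ij}w_{ij}^\top-I)\|$ by $O(\sqrt{n\ell})$. Hence $\|\Delta\|\le\beta$ with high probability. This bound does not involve $M_t$.

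#### 6.6.2 The eigenvector equation

The form $\|f\|^2+\zeta^\top\Delta\zeta$ is at least $-\beta\|x\|^2$, and it is at most $\beta\|x\|^2$ when $f=0$. So the $d$ bottom eigenvalues lie in $[-\beta,\beta]$.

Let $\mathcal P$ be the orthogonal projector onto $\mathcal F$. An eigenvector with eigenvalue $\lambda$, together with its optimal $y$, is a stationary point of this form minus $\lambda\|x\|^2$. That is,

$$\mathcal U^\top\Delta\zeta=n\lambda\bar x,\qquad f=\mathcal P(\lambda\mathcal J^\top\mathcal Jf-\mathcal V^\top\Delta\zeta).$$

Let $F$ collect the vectors $f$ of the columns of $\Phi$. Then $\|F\|\le\beta\|F\|+\sqrt2\beta(\sqrt n+\|F\|)$. Hence $\|F\|\le2\beta\sqrt n$ and $\|\bar\Phi^\top\bar\Phi-I\|\le4\beta^2\|J\|^2$. Setting $E=F\bar\Phi^{-1}$ and $\Psi=\mathcal U+\mathcal VE$, we get

$$E=\mathcal P(\mathcal J^\top\mathcal JE\Lambda-\mathcal V^\top\Delta\Psi),\qquad\Lambda=\mathcal U^\top\Delta\Psi/n,\tag{6.12}$$

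with $\|E\|\le3\beta\sqrt n$, $\|\Psi\|\le2\sqrt n$ and $\|\Lambda\|\le2\beta$.

We next show that $\mathcal P$ acts almost block-wise. Let $\mathcal P_i$ project onto $\mathcal F_i=\{(\chi,\eta,\nu):\eta-\nu=g_i^\top\chi\}$. The orthogonal complement of $\mathcal F$ in $\prod_i\mathcal F_i$ consists of the vectors $u=(\mathcal P_iz)_i$ with $z=(a,b,0)$.

The vector $(a,b,b-g_i^\top a)_i$ lies in $\prod_i\mathcal F_i$, has norm at most $\sqrt{2n}\|z\|$, and has inner product $n\|z\|^2$ with $u$. Hence $\|u_i\|\le\|z\|\le\sqrt{2/n}\|u\|$. Consequently,

$$\|(\mathcal Pq)_i\|\le\|q_i\|+\sqrt{2/n}\,\|q\|\quad\text{for every }q.$$

Applied to (6.12), this yields

$$\|E_i\|\lesssim\beta+\|(\Delta\Psi)_i\|.\tag{6.13}$$

#### 6.6.3 Leave-one-out analysis

We follow the scheme of [1, 4, 5]. Fix $i$, and obtain $\Delta'$ from (6.11) by deleting all pairs that contain $i$. The arguments above give $\|\Delta'\|\le\beta$ and a solution $E',\Psi',\Lambda'$ of (6.12) for $\Delta'$, with the same norm bounds. This solution is independent of the deleted noise.

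Subtracting the two versions of (6.12) gives

$$\|E-E'\|\le2\beta\|E-E'\|+2\|\Delta\Psi-\Delta'\Psi'\|.$$

Since $\|\Delta(\Psi-\Psi')\|\le\sqrt2\beta\|E-E'\|$, it follows that

$$\|E-E'\|\lesssim\|(\Delta-\Delta')\Psi'\|.\tag{6.14}$$

Let $\Delta_i^\circ$ be the $i$-th block row of $\Delta$ with its diagonal block set to zero. It is linear in the deleted noise, so (G1) gives $\|\Delta_i^\circ\Psi'\|\lesssim\beta$. The $i$-th block column of $\Delta$ contributes at most $\beta\|\Psi_i'\|$ to (6.14).

The remaining part of $\Delta-\Delta'$ is block diagonal. For $j\ne i$, its $j$-th block has the quadratic form

$$\frac1n\Big[2\sigma_2x_j^\top w_{ji}(\nu_j+g_i^\top\chi_j)-\sigma_2^2\|x_j\|^2\Big]+\frac{\sigma_2^2}n(w_{ji}^\top x_j)^2 .$$

Since $\max_j\|w_{ji}\|\lesssim\sqrt\ell$, the first part has norm $O(\beta_0/\sqrt n)$ and contributes $O(\beta_0)$. For the second part, put $X_j'=I+JE_j'$. By (G1), the matrix with rows $w_{ji}^\top X_j'$ has norm $O(\sqrt n\max_j\|X_j'\|)$. So the second part contributes $O(\beta\max_j\|X_j'\|)$.

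Let $\mu=\max_j\|E_j\|$. Using $\max_j\|E_j'\|\le\mu+\|E-E'\|$ in (6.14), we obtain $\|E-E'\|\lesssim\beta_0+\beta\mu$. Finally,

$$(\Delta\Psi)_i=\Delta_{ii}\Psi_i+\Delta_i^\circ\Psi'+\Delta_i^\circ(\Psi-\Psi')$$

has norm $O(\beta+\beta\mu)$. Taking the maximum over $i$ in (6.13) gives

$$\mu\lesssim\beta,\qquad\|E-E'\|\lesssim\beta_0.\tag{6.15}$$

#### 6.6.4 Part (a)

Put $X_j=I+JE_j$ and $A=\bar\Phi\Phi_1^\top$, so that $\Phi_j\Phi_1^\top=X_jA$. On the set $\|X-I\|\le1/2$, the projection $\Pi=\Pi_{\mathrm{SO}(d)}$ is the polar factor. There it is $2$-Lipschitz in both the operator and the Frobenius norm [21]. By (6.15),

$$\max_j\|\hat R_j-I\|\lesssim\beta\|J\|\le\frac{\beta}{\sqrt{1+\lambda_{\min}(\Sigma)}}.$$

In particular, the rotation errors are $O(\sqrt d\,\beta)$ in Frobenius norm. By (2.2),

$$\hat t_i=\frac1{2n}\sum_j(\hat R_j+\hat R_i)^\top(t_i-t_j)-\frac{\sigma_2}{2n}\hat R_i^\top\sum_{j\ne i}w_{ij}+\frac{\sigma_2}{2n}\sum_{j\ne i}\hat R_j^\top w_{ji}.\tag{6.16}$$

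The first term is $t_i+O(M_t\beta\|J\|)$, and the second is $O(\beta)$.

In the last sum, replace $\hat R_j=\Pi(X_jA)$ by $\Pi(X_j'A)$. All of $X_j,X_j',A$ are within $1/10$ of $I$. By Cauchy–Schwarz and (6.15), the sum changes by

$$O\big(\|E-E'\|_F\sqrt{nd}\big)=O(d\sqrt n).$$

Given $E'$, consider the Gaussian process $(A,a)\mapsto\sum_{j\ne i}w_{ji}^\top\Pi(X_j'A)a$, indexed by all $A$ with $\|A-I\|\le1/10$ and all unit $a$. Its variance is at most $n$, and its increments have standard deviation $O(\sqrt n(\|A-A'\|+\|a-a'\|))$. The index set has covering numbers at most $(C/u)^{d^2+d}$ at scale $u\le1$. Dudley's inequality and Gaussian concentration [18] bound the supremum by $O(\sqrt n(d+\sqrt{\log n}))$, with probability at least $1-n^{-10}$.

The last term of (6.16) is therefore $O(\sqrt d\,\beta)$. This proves part (a). ∎

#### 6.6.5 Part (b)

Here (1.1) holds, $\beta\asymp\sigma\sqrt{\log n/n}$, $K_0=\operatorname{diag}(2+M_t^2,2)$, and every $g_j$ is parallel to $e_1$.

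Let $b\in\mathbb R^n$ be any unit vector with $\sum_ib_i=0$ that is supported on $I_+=\{i:t_i=M_te_1\}$. The vector $f=(b_ie_2,0,0)_i$ lies in $\mathcal F$. Pairing it with the first column of (6.12) gives

$$f^\top Ee_1=-(\mathcal Vf)^\top\Delta\,\mathcal Ue_1+O(\beta^2\sqrt n).$$

The middle term of (6.11) contributes nothing to this pairing. Thus, uniformly in $b$,

$$2\sum_ib_i(X_i)_{21}=\frac\sigma n\sum_ib_i\xi_i+O(\sigma^2\sqrt{\log n}),\qquad\xi_i=\sum_{j\ne i}(W_{ij}+W_{ji}^\top)_{21}.$$

The $\xi_i$ are independent $N(0,2n-2)$ variables. With high probability, some admissible $b$ therefore has $\sum_ib_i\xi_i\ge cn$. Since $\sigma\sqrt{\log n}\le1/C$, this $b$ satisfies $\sum_ib_i(X_i)_{21}\gtrsim\sigma$. On the other hand, (6.15) gives $|(X_i)_{12}|\lesssim\beta/M_t$.

Near the identity, $\Pi(X)=I+\frac12(X-X^\top)+O(\|X-I\|^2)$. Hence (6.16) gives, for $i\in I_+$,

$$e_2^\top\hat t_i=\frac{M_t}4\big((X_i)_{12}-(X_i)_{21}\big)+a_0+O(\beta+M_t\beta^2),$$

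where $a_0$ does not depend on $i$. Because $M_t\ge C\sqrt{\log n}$, it follows that $\|\sum_ib_i\hat t_i\|\gtrsim M_t\sigma$.

The true translations coincide on $I_+$, and they still coincide after any global alignment. So $\|\sum_ib_i\hat t_i\|\le\sqrt n\,\mathcal L(\hat G,G^*)$, which proves part (b). ∎
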